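# A Simple Proof of the Tolerance Guarantee for Kernel Aggregation Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**—Prediction with a kernel model requires a weighted sum of kernel values over a dataset. For the $\chi^2$, intersection, JS and Hellinger kernels, Chan, U, Cheng, Yiu and Mittal showed that this sum can be enclosed by table lookups, with a lower and an upper bound that differ by a factor of at most $1+\varepsilon$. Their proof uses five separate perturbation estimates. In this paper, we replace these estimates by one scaling inequality, which follows from monotonicity and homogeneity. The proof is self-contained, covers all four kernels and every $\varepsilon>0$, and avoids an invalid step in the original treatment of the JS kernel. It also yields the best possible data-independent sampling condition.

**Index Terms**—Kernel aggregation, additive kernels, homogeneity, lower and upper bounds

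## 1 Introduction

Kernel density estimators, support vector machines and support vector regression all answer a query $\mathbf q$ by evaluating

$$\mathcal F_P(\mathbf q)=\sum_{\mathbf p_i\in P}w_i\,\mathcal K(\mathbf q,\mathbf p_i),\tag{1}$$

where $P$ consists of $n$ points in $d$ dimensions and the $w_i$ are weights. Direct evaluation costs $O(nd)$ time. The KARL method of Chan et al. [3], [4] reduces this cost by working with lower and upper bounds on Equation 1.

The journal article [3] extends KARL from the kernels treated in [4] to *additive* kernels. These have the form $\mathcal K(\mathbf q,\mathbf p)=\sum_{\ell=1}^d K(q_\ell,p_\ell)$, with $K$ as in Table 1. Its main theorem [3, Theorem 3] concerns bounds that are tabulated at spacing $\delta$ along each axis. If $\delta$ satisfies the condition in Table 1, the upper bound is at most $1+\varepsilon$ times the lower bound. Section 3 defines the notation.

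TABLE 1: Additive kernels and the conditions assumed in [3]

| Kernel | $K(q,p)$ | Condition in dimension $\ell$ |
|---|---|---|
| $\chi^2$ | $\frac{2qp}{q+p}$ | $\delta\le\varepsilon\, q_\ell^{\min}$ |
| Intersection | $\min(q,p)$ | $\delta\le\varepsilon\min(q_\ell^{\min},p_\ell^{\min})$ |
| JS | $\frac q2\log_2\frac{q+p}{q}+\frac p2\log_2\frac{q+p}{p}$ | $\delta\le\varepsilon\min\big(q_\ell^{\min},\ p_\ell^{\min}\log_2(1+q_\ell^{\min}/p_\ell^{\max})\big)$ |
| Hellinger | $\sqrt{qp}$ | $\delta\le\varepsilon^2 q_\ell^{\min}$ |

Our proof rests on one observation. To bound the effect of enlarging the query coordinate, *enlarge the data coordinate by the same factor*. This can only increase the kernel value, and the common factor then comes out exactly.

We make three contributions. First, we use this observation to prove the main theorem at full strength. Second, we show that the same proof works under a weaker, sharp condition, which permits much smaller tables. Third, we identify an invalid step in the original proof. For completeness, we also derive the other two theorems of [3], which concern the Gaussian kernel, from a classical inequality.

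Section 2 reviews earlier work, and Section 3 recalls the main theorem and its existing proof. Section 4 treats the Gaussian kernel. Section 5 contains the new proof and does not depend on Section 4. Section 6 compares the two approaches, and Section 7 concludes.

## 2 Related Work

Maji et al. [7] evaluate additive kernel classifiers by tabulating a one-dimensional function for each coordinate. Chan et al. [3] turn such tables into certified bounds. Their article is the closest work to ours, and both the bounds and the theorem are theirs. The later method PLAME [2] uses piecewise-linear approximation of additive kernels to accelerate training. We know of no proof of [3, Theorem 3] other than the original one.

The kernel properties that we use are known. Homogeneity is the basis of the explicit feature maps of Vedaldi and Zisserman [8], which cover all four kernels in Table 1. Wu [9] treats the $\chi^2$, intersection and Hellinger kernels as power means, which are monotone and homogeneous.

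The way in which we combine the two properties is also classical. It is the usual argument that order-preserving homogeneous maps are nonexpansive in Thompson's metric (cf. Burbanks et al. [1]), and its additive analogue appears in Crandall and Tartar [5]. Our contribution is to notice that this argument replaces the estimates in [3]. Likewise, Section 4 uses the standard tangent-line approach to Jensen's inequality [6], and the geometric rounding in Section 5.3 is a common device in approximation algorithms. None of our proofs invokes a cited result.

## 3 State-of-the-Art (SOTA) for Additive Kernels

We adopt the setting of [3, Section 5.1]: all coordinates are positive, $w_i\ge0$, and $\varepsilon>0$. We write $p_{i\ell}$ for the $\ell$-th coordinate of $\mathbf p_i$, and $p_\ell^{\min}$ and $p_\ell^{\max}$ for its smallest and largest values over $P$.

***Bounding functions.***

In dimension $\ell$, a range $[q_\ell^{\min},q_\ell^{\max}]$ with $q_\ell^{\min}>0$ is covered by samples $q_\ell^{\min}+j\delta$, for $j=0,1,2,\dots$. The spacing $\delta$ may depend on $\ell$. For each sample $s$, the value $\sum_i w_iK(s,p_{i\ell})$ is stored.

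A query coordinate $q_\ell$ in this range lies between two consecutive samples $a_\ell$ and $b_\ell$, so that

$$q_\ell^{\min}\le a_\ell\le q_\ell\le b_\ell=a_\ell+\delta.\tag{2}$$

Then $2d$ lookups give the two bounds

$$\underline F=\sum_{\ell=1}^d\sum_{i=1}^n w_iK(a_\ell,p_{i\ell}),\qquad \widehat F=\sum_{\ell=1}^d\sum_{i=1}^n w_iK(b_\ell,p_{i\ell}).\tag{3}$$

***The tolerance guarantee.***

The statement to be proved is the following [3, Theorem 3].

> *Suppose that, in every dimension $\ell$, the coordinate $q_\ell$ belongs to $[q_\ell^{\min},q_\ell^{\max}]$ and $\delta$ satisfies the condition in Table 1. Then $\widehat F\le(1+\varepsilon)\underline F$.*

***The existing proof.***

The work in [3] is done in its Lemma 8 and its appendix. The increase caused by moving from $a_\ell$ to $a_\ell+\delta$ is bounded additively, divided by the aggregate at $a_\ell$, and bounded again. This is carried out once each for the $\chi^2$, intersection and Hellinger kernels. It is carried out twice for the JS kernel, which is split into its two summands and then recombined. One of the JS estimates contains an invalid step (cf. Appendix).

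## 4 Optimal Tangent for Gaussian Kernel

Theorems 1 and 2 of [3] identify the best tangent-line lower bound for the Gaussian kernel, with equal weights and with arbitrary positive weights respectively. We treat them together.

Let $P$ be nonempty, let $w_i>0$, and put $x_i=\gamma\, dist(\mathbf q,\mathbf p_i)^2$, so that $\mathcal F_P(\mathbf q)=\sum_i w_ie^{-x_i}$. Replacing $e^{-x}$ by its tangent at $t$ gives the bound

$$H(t)=\sum_i w_i\,e^{-t}(1+t-x_i).$$

**Theorem 1.** *Let $W=\sum_i w_i$ and $\mu=\frac1W\sum_i w_ix_i$. Then $H$ attains its maximum exactly at $t=\mu$.*

*Proof.* We have $1+u\le e^u$, with equality if and only if $u=0$. Taking $u=t-\mu$ gives

$$H(t)=We^{-t}(1+t-\mu)\le We^{-\mu},$$

with equality if and only if $t=\mu$. □

## 5 Scaling Proof for Additive Kernels

We verify the two kernel properties in Section 5.1 and prove the main theorem in Section 5.2. These two subsections form the whole proof. Section 5.3 gives further consequences.

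### 5.1 Monotonicity and Homogeneity

**Lemma 1.** *Each $K$ in Table 1 is nondecreasing in both arguments and satisfies $K(\lambda q,\lambda p)=\lambda K(q,p)$ for all $\lambda,q,p>0$.*

*Proof.* The identity follows by substitution, since the ratios inside the logarithms do not change. Monotonicity is evident for $\min(q,p)$, for $\sqrt{qp}$, and for $\frac{2qp}{q+p}=\frac{2}{1/q+1/p}$. For the JS kernel,

$$2K(q,p)=(q+p)\log_2(q+p)-q\log_2q-p\log_2p.$$

The partial derivatives of the right side are $\log_2\frac{q+p}{q}$ and $\log_2\frac{q+p}{p}$, and both are positive. □

### 5.2 The Tolerance Guarantee

Only the ratio of consecutive samples matters. Let

$$\rho=\begin{cases}1+\varepsilon&\text{for the }\chi^2\text{, intersection and JS kernels,}\\ (1+\varepsilon)^2&\text{for the Hellinger kernel.}\end{cases}$$

**Theorem 2.** *If $0<a_\ell\le q_\ell\le b_\ell\le\rho\,a_\ell$ for every $\ell$, then the bounds in Equation 3 satisfy*

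$$\underline F\le\mathcal F_P(\mathbf q)\le\widehat F\le(1+\varepsilon)\underline F.$$

*In particular, this holds under the hypotheses of [3, Theorem 3].*

*Proof.* Put $\lambda=1+\varepsilon$ and let $p>0$. For the first three kernels, we have $b_\ell\le\lambda a_\ell$ and $p\le\lambda p$, so Lemma 1 gives

$$K(b_\ell,p)\le K(\lambda a_\ell,\lambda p)=\lambda K(a_\ell,p).\tag{4}$$

For the Hellinger kernel, Equation 4 reads $\sqrt{b_\ell p}\le\sqrt{\lambda^2a_\ell p}$, which holds because $b_\ell\le\lambda^2a_\ell$. Together with monotonicity, this gives

$$K(a_\ell,p)\le K(q_\ell,p)\le K(b_\ell,p)\le\lambda K(a_\ell,p).$$

Set $p=p_{i\ell}$, multiply by $w_i\ge0$, and sum over $i$ and $\ell$ to obtain the first assertion.

Finally, each condition in Table 1 implies $\delta\le(\rho-1)q_\ell^{\min}$, where for the last row we use $\varepsilon^2\le2\varepsilon+\varepsilon^2$. By Equation 2, we then have $b_\ell=a_\ell+\delta\le\rho\,a_\ell$. □

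### 5.3 Sharpness and Extensions

The ratio $\rho$ cannot be increased without information about the dataset.

**Lemma 2.** *For each kernel in Table 1 and any $a>0$ and $b>\rho a$, there exists $p>0$ with $K(b,p)>(1+\varepsilon)K(a,p)$.*

*Proof.* For the Hellinger kernel, $K(b,p)/K(a,p)=\sqrt{b/a}>1+\varepsilon$ for every $p$.

For the other kernels, fix $q$ and let $p\to\infty$. Then $K(q,p)\to2q$ for the $\chi^2$ kernel and $K(q,p)\to q$ for the intersection kernel. For the JS kernel, the second summand lies between $0$ and $q/(2\ln2)$, so $K(q,p)/\log_2p\to q/2$. In all three cases, $K(b,p)/K(a,p)\to b/a>1+\varepsilon$. □

***Geometric sampling.***

Theorem 2 also applies to the samples $q_\ell^{\min}\rho^{\,j}$. These cover the query range with

$$\left\lceil\log_\rho\big(q_\ell^{\max}/q_\ell^{\min}\big)\right\rceil$$

intervals, and one logarithm locates the interval that contains $q_\ell$. By Lemma 2, no partition into fewer intervals gives the guarantee for all one-dimensional positive datasets.

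***Zero coordinates in the data.***

Each kernel extends continuously by $K(q,0)=0$, so a zero coordinate contributes nothing to any of the sums. Theorem 2 therefore also holds for data with empty histogram bins. When $p_\ell^{\min}=0$, the intersection and JS conditions in Table 1 allow no positive spacing.

***Signed weights.***

Following [3], we may bound the positively and negatively weighted points separately and subtract. Applying Theorem 2 to both parts encloses $\mathcal F_P(\mathbf q)$ in an interval of length at most $\varepsilon\sum_i|w_i|\mathcal K(\mathbf q,\mathbf p_i)$. Since the two parts can cancel, this is not a relative guarantee for the signed sum. Such sums lie outside the setting of [3, Theorem 3].

## 6 Comparison with SOTA

Table 2 compares the two proofs of the tolerance guarantee.

TABLE 2: Structure of the proofs

| | SOTA [3] | This paper |
|---|---|---|
| Main step | Five perturbation estimates | Equation 4 |
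| Quotients of weighted sums | Bounded in each estimate | None |
| JS kernel | Split, estimated twice, recombined | Sign of a derivative |
| Condition depends on $P$ | For intersection and JS | No |

Table 3 shows the number of intervals per dimension that each condition requires. We take $\varepsilon=0.05$ and the query range $[0.01,1]$, as in the $\chi^2$ experiments of [3], and we assume $p_\ell^{\min}=0.01$ and $p_\ell^{\max}=1$. The entries are calculated from the formulas. We have not measured running times.

TABLE 3: Number of intervals per dimension

| Kernel | Uniform, Table 1 | Uniform, $\delta=(\rho-1)q_\ell^{\min}$ | Geometric |
|---|---|---|---|
| $\chi^2$ | 1980 | 1980 | **95** |
| Intersection | 1980 | 1980 | **95** |
| JS | 137929 | 1980 | **95** |
| Hellinger | 39600 | 966 | **48** |

## 7 Conclusion

The tolerance guarantee of Chan et al. follows by summing the inequality $K(b,p)\le K(\lambda a,\lambda p)=\lambda K(a,p)$ over the data. This proof removes the dataset from the sampling condition and identifies the largest admissible ratio between consecutive samples. With $\rho=1+\varepsilon$, it applies unchanged to any other additive kernel that has the two properties in Lemma 1. A natural next step is to measure how the smaller geometric tables affect preprocessing time and query throughput.

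## 8 Appendix

### 8.1 An Invalid Step in the SOTA Proof for JS Kernel

In our notation, the proof of Claim (2) in [3, Section 8.2] uses

$$\log_2\frac{a+\delta+p}{p}\le\log_2\frac{a+p}{p}+\frac{\delta}{p}.\tag{5}$$

This inequality is true for natural logarithms, but it can fail in base 2. Take the single data point $p=1$, with $a=q^{\min}=0.1$, $\varepsilon=0.1$ and $\delta=0.01$. These values satisfy the JS condition in Table 1, because $\log_2 1.1>0.1$. However, $\ln(1+x)\ge x/(1+x)$ gives

$$\log_2 1.11-\log_2 1.1=\log_2\Big(1+\frac1{110}\Big)\ge\frac{1}{111\ln2}>0.012>\frac{\delta}{p},$$

which contradicts Equation 5. The statement of [3, Theorem 3] remains correct, as Theorem 2 shows.
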